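\documentclass[11pt]{article}
\usepackage[letterpaper,top=2.5cm,bottom=2.5cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries An Elementary Convergence Proof for\\ Martingale Posterior Cox Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The martingale posterior Cox process of Rooijakkers and Fong generates a random intensity by iterating a Frank copula update, and their main theorem says that the iterates converge almost surely in $L^1$. The existing proof passes through a limiting random measure and relies on the theory of vector-valued martingales to recover its density. We give a short direct proof. The $L^1$ distance between iterates $k^2$ and $(k+1)^2$ has mean $O(k^{-3/2})$, which is summable, and the iterates in between move by at most $O(k^{-1})$. These estimates follow from the triangle inequality and the variance formula for uncorrelated sums. No martingale convergence theorem, maximal inequality or weak compactness is used, and the square-integrability assumption on the initial density is not needed. A small modification covers the Gaussian copula in every dimension.
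\end{abstract}

\section{Introduction}

Predictive resampling quantifies uncertainty by repeatedly simulating an observation from a predictive density and updating that density with the result \citep{fong2023martingale}. \citet{rooijakkers2026} apply this scheme to point patterns. A draw from their \textit{Martingale Posterior Cox Process} (MPCP) has the form $\lambda_N=\gamma p_N$, where $\gamma$ is a random total mass and $p_N$ is the predictive density at step $N$. Their main theorem gives a limiting intensity $\lambda_\infty$ to which $\lambda_N$ converges in $L^1$ almost surely (a.s.).

The difficulty is that a martingale of probability densities can concentrate on a null set in the limit. The existing proof first obtains a weak limit, then shows that this limit is absolutely continuous, and finally upgrades weak convergence to $L^1$ convergence. Each of the three stages invokes a general limit theorem.

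In this paper, we check directly that $p_N$ is a.s.\ a Cauchy sequence in $L^1$, which makes all three stages unnecessary. We make two contributions:
\begin{enumerate}
\item We give an elementary, self-contained proof of the MPCP convergence theorem, for every dimension, all copula parameters and an arbitrary initial density.
\item We show that the argument extends to square-integrable copula densities. This includes the Gaussian copula with any correlation in $(0,1)$ and in any dimension.
\end{enumerate}

\section{Related Work}

Copula recursions for predictive densities are due to \citet{hahn2018recursive}, and the multivariate version used here to \citet{fong2023martingale}. Their convergence has been studied through conditionally identically distributed sequences, whose predictive distributions have an a.s.\ weak limit \citep{berti2004limit}. \citet[Theorem 4]{berti2013exchangeable} show that this limit has a density under a moment condition, using Doob's maximal inequality for an $L^p$-valued martingale and the weak compactness of uniformly integrable sets. Their Theorem 1 then yields $L^1$ convergence from the convergence theorem for Banach-valued martingales. \citet{battiston2026limit} extend the latter result to approximate martingales.

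\citet{rooijakkers2026} verify the moment condition by deriving a sharp bound on the Frank density and iterating an inequality for $E[p_N(x)^2]$. They follow \citet[Theorem 5]{fong2023martingale}, which treats the univariate Gaussian copula with correlation $\rho<1/\sqrt3$. Also in one dimension, \citet[Theorem 8]{garelli2024} cover bounded copula densities, square-summable weights and a square-integrable initial density. In their Section 3.2, they record the Gaussian case with $\rho=0.9$ and the standard weights as unknown.

From these papers we take the observations that the relative increments of $p_N$ have conditional mean zero and that the Frank density is bounded. We combine them with two classical devices. The first is the subsequence of squares, which \citet{rajchman1932} used to prove the strong law for uncorrelated variables. The second is to freeze a slowly varying iterate over a block of steps, as is customary in stochastic approximation \citep{kushner2003}.

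\section{Background}\label{sec:background}

We recall the part of the MPCP construction that enters the convergence theorem. The data $x_{1:n}$ are fixed throughout, and $\|\cdot\|$ is the norm of $L^1(\X)$, where $\X=[0,1]^d$ unless stated otherwise.

\subsection{Bivariate Copula Updates}

By a copula density we mean a Borel function $[0,1]^2\to[0,\infty)$ that integrates to one in either argument when the other is held fixed. MPCP uses the Frank density with parameter $\phi>0$,
\begin{align}\label{eq:frank}
c_\phi(s,t)=\frac{\phi\,(1-e^{-\phi})\,e^{-\phi(s+t)}}
{\{1-e^{-\phi}-(1-e^{-\phi s})(1-e^{-\phi t})\}^2},
\end{align}
in each coordinate, and we write $c(u,v)=\prod_{j=1}^d c_{\phi_j}(u^j,v^j)$ for $u,v\in[0,1]^d$. Given a probability density $p_i$ on $\X$, let $u_i(x)\in[0,1]^d$ be the vector of its conditional distribution functions $P_i(x^j\mid x^{1:j-1})$, $j=1,\dots,d$. The update associated with a new point $X_i$ is
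\begin{align}\label{eq:update}
p_i(x)=\bigl\{1-\alpha_i+\alpha_i\,c(u_{i-1}(x),V_i)\bigr\}\,p_{i-1}(x),
\end{align}
where $V_i=u_{i-1}(X_i)$ and $\alpha_i=(2-i^{-1})/(i+1)$. Note that $0<\alpha_i<\min(1,2/i)$.

\subsection{Predictive Resampling in Cox Processes}

Let $p_n$ be the density fitted to the data. For $i=n+1,n+2,\dots$, MPCP draws $X_i$ from $p_{i-1}$, conditionally on the past, and applies \eqref{eq:update}. Independently, it draws $\gamma\in(0,\infty)$ once from the posterior of the mean event count. The intensity at step $N$ is $\lambda_N=\gamma p_N$.

\section{Methodology}

Let $\F_i=\sigma(X_{n+1},\dots,X_i)$, and define the relative increment
\begin{align*}
\eps_i(x):=\alpha_i\{c(u_{i-1}(x),V_i)-1\}.
\end{align*}
Because copulas have uniform marginals, every $p_i$ is a probability density and
\begin{align}\label{eq:basic}
p_i-p_{i-1}=\eps_i\,p_{i-1},\qquad E[\eps_i(x)\mid\F_{i-1}]=0
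\end{align}
for all $i>n$ and $x\in\X$; see Appendix~\ref{app:prelim}.

\subsection{Convergence Along Squares}

The following is the main theorem of \citet{rooijakkers2026}, with their hypothesis $\int_\X p_n^2(x)\dd x<\infty$ removed.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\phi_1,\dots,\phi_d>0$, and start predictive resampling from any probability density $p_n$ on $\X=[0,1]^d$. Then, for some random intensity $\lambda_\infty\in L^1(\X)$,
\begin{align*}
\int_\X|\lambda_N(x)-\lambda_\infty(x)|\dd x\to0\quad\textnormal{a.s.}
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Between times $k^2$ and $(k+1)^2$ there are $O(k)$ updates of relative size $O(k^{-2})$, so the density moves by $O(k^{-1})$ in $L^1$. Replacing $\eps_ip_{i-1}$ by $\eps_ip_{k^2}$ throughout this block therefore costs only $O(k^{-2})$. What remains is the single density $p_{k^2}$ times a sum of uncorrelated terms, whose standard deviation is $O(k^{-3/2})$. Both $k^{-2}$ and $k^{-3/2}$ are summable. The densities enter these estimates only through their total mass, so their higher moments never have to be controlled.

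\subsection{Unbounded Copulas}

For the Frank copula we bound $\eps_i$ pointwise, but bounds on average are enough. This gives the following extension, which is proved in Appendix~\ref{app:ext} and is not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ext}
Let $\X$ be $[0,1]^d$ or $\mathbb{R}^d$. Theorem~\ref{thm:main} remains true when the Frank densities are replaced by any copula densities in $L^2([0,1]^2)$. In particular, it holds for Gaussian copulas with arbitrary correlations $\rho_1,\dots,\rho_d\in(0,1)$.
\end{proposition}

This lifts the restrictions $d=1$ and $\rho<1/\sqrt3$ in \citet[Theorem 5]{fong2023martingale}, and it settles the case $\rho=0.9$ raised by \citet{garelli2024}.

\section{Conclusion}

The convergence of MPCP reduces to one variance calculation on each block between consecutive squares, together with the completeness of $L^1$. The argument also shows that a limiting intensity exists without a square-integrable initial density or a bounded copula density. It does use the rate $\alpha_i=O(1/i)$ of the MPCP weights, and we make no claim about the general square-summable weights of \citet{garelli2024}.

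\appendix
\bigskip
\noindent{\LARGE\bfseries Appendix\par}

\section{Preliminaries}\label{app:prelim}

We define conditional distribution functions by the usual ratios of integrals, with value $1/2$ where the denominator is zero or infinite. All functions below are then jointly measurable in $x$ and the sample path.

If $X$ has density $p_{i-1}$, then $u_{i-1}(X)$ is uniform on $[0,1]^d$ \citep{rosenblatt1952}. Indeed, by the probability integral transform, its $j$-th coordinate is uniform given $X^{1:j-1}$. In particular, $V_i$ is uniform given $\F_{i-1}$. For any product $c$ of copula densities, it follows that
\begin{equation}\label{eq:marginals}
\begin{aligned}
\int_\X c(u_{i-1}(x),V_i)\,p_{i-1}(x)\dd x&=\int c(u,V_i)\dd u=1,\\
E[c(u_{i-1}(x),V_i)\mid\F_{i-1}]&=\int c(u_{i-1}(x),v)\dd v=1.
\end{aligned}
\end{equation}
The first line shows inductively that $p_i$ is a probability density. The second gives the conditional mean in \eqref{eq:basic}, and the other identity in \eqref{eq:basic} restates \eqref{eq:update}.

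\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The expression in braces in \eqref{eq:frank} is at least $(1-e^{-\phi})-(1-e^{-\phi})^2>0$, so $c$ is bounded and $|\eps_i|\le K/i$ for a constant $K$. For an integer $k>n$, let $I_k=\{k^2+1,\dots,(k+1)^2\}$. This block has at most $3k$ indices, and $|\eps_i|\le K/k^2$ for each of them.

\emph{Step 1: within a block.} By \eqref{eq:basic} and $\|p_{i-1}\|=1$, every $N\in I_k$ satisfies
\begin{align}\label{eq:within}
\|p_N-p_{k^2}\|\le\sum_{i\in I_k}\|\eps_i\,p_{i-1}\|\le\frac{3K}{k}.
\end{align}

\emph{Step 2: across a block.} Summing the increments in \eqref{eq:basic} gives
\begin{align}\label{eq:split}
p_{(k+1)^2}-p_{k^2}
=p_{k^2}\underbrace{\sum_{i\in I_k}\eps_i}_{S_k}
+\underbrace{\sum_{i\in I_k}\eps_i\,(p_{i-1}-p_{k^2})}_{R_k}.
\end{align}
By \eqref{eq:within}, $\|R_k\|\le(3K/k)^2$. By \eqref{eq:basic}, $E[\eps_i(x)\eps_l(x)\mid\F_{k^2}]=0$ for $i<l$ in $I_k$, so
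\begin{align*}
E\bigl[|S_k(x)|\bigm|\F_{k^2}\bigr]^2
\le E\bigl[S_k(x)^2\bigm|\F_{k^2}\bigr]
=\sum_{i\in I_k}E\bigl[\eps_i(x)^2\bigm|\F_{k^2}\bigr]\le\frac{3K^2}{k^3}.
\end{align*}
As $p_{k^2}$ is an $\F_{k^2}$-measurable probability density, Tonelli's theorem gives $E\|p_{k^2}S_k\|\le\sqrt3\,Kk^{-3/2}$. Hence
\begin{align}\label{eq:across}
E\|p_{(k+1)^2}-p_{k^2}\|=O(k^{-3/2}).
\end{align}

\emph{Step 3: the limit.} By \eqref{eq:across}, $\sum_{k>n}\|p_{(k+1)^2}-p_{k^2}\|$ has finite mean and is therefore finite a.s. Since $L^1(\X)$ is complete, $p_{k^2}$ converges a.s.\ in $L^1$ to a random probability density $p_\infty$. By \eqref{eq:within}, the whole sequence $p_N$ has the same limit. With $\lambda_\infty:=\gamma p_\infty$, we obtain $\|\lambda_N-\lambda_\infty\|=\gamma\|p_N-p_\infty\|\to0$ a.s. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

Step 3 uses only \eqref{eq:within} and \eqref{eq:across}, so it suffices to prove these for $k>\max(n,11)$. Let $i\in I_k$, so that $\alpha_i\le2/k^2$. From $|c-1|\le c+1$ and \eqref{eq:marginals},
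\begin{align*}
\|\eps_i\,p_{i-1}\|\le 4/k^2,\qquad E\bigl[|\eps_i(x)|\bigm|\F_{i-1}\bigr]\le4/k^2.
\end{align*}
The first bound gives \eqref{eq:within} with $K=4$. The second then gives $E\|R_k\|\le(12/k)^2$ in \eqref{eq:split}.

It remains to bound $E\|p_{k^2}S_k\|$. As $c$ is a product of square-integrable functions of separate variables, $A:=\iint(c-1)^2\dd u\dd v$ is finite. Each update in the block multiplies the density by at least $1-2/k^2$, so $p_{i-1}\ge(1-6/k)\,p_{k^2}\ge p_{k^2}/2$. The two uniformity statements in Appendix~\ref{app:prelim} now give
\begin{align*}
E\int_\X \eps_i^2\,p_{k^2}\dd x\le2E\int_\X\eps_i^2\,p_{i-1}\dd x=2\alpha_i^2A\le\frac{8A}{k^4}.
\end{align*}
Thus the $\eps_i$, $i\in I_k$, are square-integrable under the probability measure $Q_k$ defined by $\int f\dd Q_k=E\int_\X f\,p_{k^2}\dd x$. They are also orthogonal under $Q_k$: for $i<l$, apply Fubini's theorem to $\eps_i\eps_l\,p_{k^2}$ and condition on $\F_{l-1}$. Therefore
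\begin{align*}
E\|p_{k^2}S_k\|=\int|S_k|\dd Q_k\le\Bigl(\sum_{i\in I_k}\int\eps_i^2\dd Q_k\Bigr)^{1/2}\le\sqrt{24A}\;k^{-3/2},
\end{align*}
which proves \eqref{eq:across}.

Finally, we check the classical fact that the Gaussian copula density is square-integrable. Let $\Sigma$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho\in(0,1)$. On $(0,1)^2$ we have $c_\rho(s,t)=\mathcal N(z;0,\Sigma)/\mathcal N(z;0,I)$, where $z=(\Phi^{-1}(s),\Phi^{-1}(t))$. We set $c_\rho=1$ on the boundary of the square, a choice that affects the recursion only on null sets. The matrix $2\Sigma^{-1}-I$ has eigenvalues $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$, so it is positive definite with determinant one. Changing variables to $z$,
\begin{align*}
\iint c_\rho^2\dd s\dd t
=\frac{1}{2\pi(1-\rho^2)}\int_{\mathbb R^2}\exp\Bigl\{-\tfrac12z^\top(2\Sigma^{-1}-I)z\Bigr\}\dd z
=\frac1{1-\rho^2},
\end{align*}
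which is finite. \qed

\end{document}
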